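# Spectral Margins of Lipschitz modReLU Networks: A Stretched-Exponential Depth Lower Bound at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a modReLU network can be controlled by counting its parameters or by bounding the spectral norms of its weights. The second approach, like the standard certificate of robustness, uses the product of these norms in place of the Lipschitz constant. We show that the resulting loss cannot be repaired by any amount of width or any polynomial amount of depth.

For infinitely many $n$ we give an explicit balanced labelled set on the unit sphere of $\mathbb R^n$. A polynomial-size modReLU network, 1-Lipschitz on the real unit ball, classifies it with constant margin. Now let $c=1/300$, and take any modReLU network with nonpositive activation biases, arbitrary widths and depth at most $\exp(n^c)$. It has spectrally normalized margin at least $n^{-c}$ on at most a fraction $1/2+n^{-c}$ of the set. Depth $\exp(\sqrt n\log n)$ suffices for constant normalized margin everywhere on the set.

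The lower bound holds for all 1-Lipschitz activations acting on one or two real coordinates at a time. With the number of units in place of depth, the same method bounds the average margin of ReLU networks certified by the standard semidefinite program. Both results come from a general phenomenon: independence of order polylogarithmic in the depth fools spectrally normalized networks of every width.

## 1 Introduction

The modReLU activation was introduced for complex-valued networks with unitary weights [3]. When its bias is nonpositive it is 1-Lipschitz, and a unitary layer followed by modReLU never increases distances.

Two capacity theories are available for such networks. Altunören [1] bounds the VC-dimension of modReLU networks with $W$ real parameters by $O(W^2\log W)$. Chen, He, Lei and Tao [7], following Bartlett, Foster and Telgarsky [4], prove a generalization bound whose leading factor is the product $S$ of the spectral norms. The outlook of [1] asks how these two kinds of analysis compare.

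We study the part of this question that concerns which classifiers each theory can use. Parameter counting applies to every small network. Spectral analysis favours networks whose margin is large relative to $S$, and this *normalized margin* is also a radius within which the prediction provably stays fixed. For a given network, $S$ can greatly exceed the true Lipschitz constant. One might hope that this is only a defect of the representation:

> If a small network is 1-Lipschitz and has constant margin on a data set, does some moderately larger network have constant normalized margin on the same set?

The answer is no, even if the second network has unlimited width and depth $\exp(n^c)$.

**Earlier work on Lipschitz networks.** Norm-constrained ReLU networks cannot represent some elementary Lipschitz functions exactly [2, 16]. This led to activations such as MaxMin [2] and to architectures with universal approximation theorems; see [24] and its references. Limitations under $\ell_\infty$ constraints appear in [25]. The recent preprint [10] gives depth restrictions that hold at any width, including restrictions on the certified radii of networks with elementwise monotone activations. To our knowledge, no earlier result gives a superpolynomial lower bound in the Euclidean norm that tolerates a polynomial loss of margin and applies to a task solved by a polynomial-size Lipschitz network.

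**Why a new argument is needed.** Counting parameters or linear regions says nothing when the width is unlimited. The Lipschitz property alone says nothing either, because the target function is Lipschitz. We need a quantity that coordinatewise activations almost never increase, although general Lipschitz maps do. The error per layer must also be small enough to sum over superpolynomially many layers.

**Contributions.**

- Two $\kappa$-wise uniform input distributions, encoded symbol by symbol, give almost the same expected output to every spectrally normalized network of depth $L$. For a fixed alphabet and accuracy, $\kappa=O(\log^7(2L))$ suffices, whatever the widths (Theorem 1).
- On Reed–Solomon codewords, a polynomial-size modReLU network is Lipschitz with constant margin, while constant normalized margin requires depth $\exp(n^{\Omega(1)})$ and is achieved at depth $\exp(\sqrt n\log n)$ (Theorem 2).
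- For each fixed depth and margin, there is a polynomial-size set of unit vectors, with pairwise distances at least $\sqrt2-o(1)$, that normalized networks cannot shatter at any width (Corollary 1).
- Theorem 1 extends to ReLU networks certified by the semidefinite program of [13], with the number of units in place of the depth (Proposition 1).

## 2 Preliminaries

**Notation.** We identify $\mathbb C^n$ with $\mathbb R^{2n}$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the spectral norm of a matrix is $\|\cdot\|_{\rm op}$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Logarithms are natural.

**modReLU networks.** For $\beta\le0$ put
$$\sigma_{\rm modR}(z;\beta)=(|z|+\beta)_+\,z/|z|,\qquad \sigma_{\rm modR}(0;\beta)=0 .$$
This is $z$ minus its projection onto the disc of radius $|\beta|$, so it is 1-Lipschitz. For $\beta>0$ the activation is discontinuous and spectral bounds do not apply. *All modReLU biases in this paper are nonpositive.* The choice $\beta=0$ gives the identity, and
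$$\sigma_{\rm modR}(t+R;-R)=t_+\qquad(t\in[-R,R]).\tag{1}$$

As in [1], a network of depth $L$ has complex affine layers with matrices $W^{(1)},\dots,W^{(L)}$, separated by modReLU units. Its output $f$ is the real part of the last layer. We set $S=\prod_\ell\|W^{(\ell)}\|_{\rm op}$ and assume $S>0$. The normalized margin at a point $x$ with label $y\in\{\pm1\}$ is $yf(x)/S$.

**Normalized networks.** A *normalized network of depth $L$* is a real-valued map
$$f=a_L\circ\sigma_{L-1}\circ a_{L-1}\circ\cdots\circ\sigma_1\circ a_1 .$$
Each $a_\ell$ is real affine, with linear part of spectral norm at most one. Each $\sigma_\ell$ splits the coordinates into blocks of size one or two and applies a 1-Lipschitz map to each block. These maps may differ between blocks. Widths and additive biases are unrestricted.

The definition covers ReLU, tanh, CReLU and MaxMin. If $f$ is a modReLU network, then $f/S$ is a normalized network of the same depth. To see this, rescale the layers using $\sigma_{\rm modR}(\lambda z;\lambda\beta)=\lambda\sigma_{\rm modR}(z;\beta)$ for $\lambda>0$.

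**Bounded independence.** Let $\Sigma=\{\pm1\}^s$ and $\kappa\le N$. A distribution on $\Sigma^N$ is *$\kappa$-wise uniform* if any $\kappa$ of its symbols are independent and uniform. Given a map $\phi$ from $\Sigma$ to a Euclidean unit ball, we encode $\omega\in\Sigma^N$ by
$$x(\omega)=N^{-1/2}\bigl(\phi(\omega_1),\dots,\phi(\omega_N)\bigr).\tag{2}$$
Thus $|x(\omega)|\le1$.

**Gaussian analysis.** Let $\nu$ be the standard Gaussian measure on $\mathbb R^m$, with norms $\|\cdot\|_r$ and inner product $\langle\cdot,\cdot\rangle_\nu$. Write $g=\sum_jg_j$ for the decomposition by Hermite degree. The Ornstein–Uhlenbeck semigroup is
$$T_tg(x)=\mathbb E_{\xi\sim\nu}\,g\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\bigr)=\sum_je^{-jt}g_j(x).$$
It contracts every $L^r$. Its generator $\mathcal L$ satisfies $\int u\,\mathcal Lv\,d\nu=-\int\nabla u\cdot\nabla v\,d\nu$. We use the following standard facts (see, e.g., [17]).

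- **(G1)** If $2\le r\le1+e^{2t}$, then $\|T_tg\|_r\le\|g\|_2$. A polynomial $g$ of degree $j$ satisfies $\|g\|_r\le(r-1)^{j/2}\|g\|_2$ for $r\ge2$.
- **(G2)** If $g$ is smooth with bounded derivatives up to order $k$, then $\int|\nabla^kg|^2d\nu=\sum_jj(j-1)\cdots(j-k+1)\|g_j\|_2^2$.
- **(G3)** Two standard Gaussians with correlation $e^{-2\delta}$ have different signs with probability $\arccos(e^{-2\delta})/\pi\le2\sqrt\delta/\pi$.

## 3 Depth lower bound

**Proof strategy.** Suppose two input distributions could be coupled so that paired points are close. Then no Lipschitz function could separate them. Our distributions have distant supports, so no such coupling exists. We construct a *signed* coupling under which paired points appear close, and whose value on any product of nonnegative functions is almost nonnegative. Linear contractions cannot increase the apparent distance, and an activation on two coordinates can increase it only slightly. Almost positivity comes from approximating smoothed nonnegative functions by squares of low-degree polynomials.

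**Theorem 1 (Bounded independence fools normalized networks).** *There is a universal constant $C$ with the following property. Let $0<\gamma\le1$ and $L\ge1$. Let $\mu_0,\mu_1$ be $\kappa$-wise uniform distributions on $\Sigma^N$, where $\Sigma=\{\pm1\}^s$ and*
$$\kappa\ \ge\ C\,(s/\gamma^2)^{32}\log^7(2L/\gamma).\tag{3}$$
*Then, for every encoding (2) and every normalized network $f$ of depth at most $L$ and arbitrary widths,*
$$\bigl|\mathbb E_{\mu_0}f(x(\omega))-\mathbb E_{\mu_1}f(x(\omega))\bigr|\le\gamma .$$

### 3.1 Smoothed nonnegative functions are nearly squares

The first lemma is a Gaussian, dual form of the tail-space estimates of Mendel and Naor [23]; see also [12]. We include a proof by their complex-analytic method.

**Lemma 1 (Approximation in $L^4$).** *Let $w\in L^4(\nu)$ be real, let $0<\tau\le1$, and let $d\ge1$ be an integer. There is a real polynomial $H$ of degree less than $d$ with*
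$$\|T_\tau w-H\|_4\le e^{-d\tau^2/20}\|w\|_4 .$$

**Proof.** The distance to a finite-dimensional subspace is continuous and attained. We may therefore assume that $w$ is a polynomial with $\|w\|_4=1$. Then $T_tw$ is defined for all complex $t$.

Fix $|\theta|\le\pi/4$ and put $v=T_{\rho e^{i\theta}}w$ for $\rho\ge0$. Integration by parts gives
$$\frac{d}{d\rho}\int|v|^4d\nu=-4\,\Re\Bigl(e^{i\theta}\int\bigl(2|v|^2|\nabla v|^2+\bar v^2\,\nabla v\cdot\nabla v\bigr)d\nu\Bigr)\le-4(2\cos\theta-1)\int|v|^2|\nabla v|^2d\nu\le0 .$$
Hence $\|T_tw\|_4\le1$ on the sector $|\arg t|\le\pi/4$.

By duality, the distance we must bound equals $F(\tau)$, where $F(t)=\int\zeta\,T_tw\,d\nu$. Here $\|\zeta\|_{4/3}\le1$, and $\zeta$ annihilates all polynomials of degree less than $d$. Thus $F$ is a polynomial in $z=e^{-t}$ divisible by $z^d$, and $|F|\le1$ on the sector.

The sector contains the segment $\Re t=\pi$, $|\Im t|\le\pi$, which covers the circle $|z|=e^{-\pi}$. The Schwarz lemma gives $|F(t)|\le e^{-d(4-\pi)}$ when $\Re t=4$.

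Now consider $F(t)e^{dt^2/20}$ on the triangle with vertices $0$ and $4\pm4i$. On the slanted sides, $\Re t^2=0$. On the vertical side, $\Re t^2/20\le0.8<4-\pi$. So this function has modulus at most one on the boundary, and hence at $\tau$. $\square$

**Lemma 2 (Approximation by a square).** *There is a universal $C_0\ge1$ with the following property. For every $m$, every $0<\delta\le1$, every integer $k\ge2$ and every measurable $g:\mathbb R^m\to[0,1]$, there is a real polynomial $H$ with*
$$\deg H\le C_0k^7/\delta^2,\qquad\|T_\delta g-H^2\|_2\le e^{-k}.$$

**Proof.** Put $\tilde g=\max(g,e^{-2k})$, $u=T_\delta\tilde g$ and $h=\sqrt u$. Then $e^{-2k}\le u\le1$ and $|u-T_\delta g|\le e^{-2k}$.

*Step 1: derivatives of $u$.* Let $\mathrm{He}_j(\xi)$ be the $j$-th derivative tensor of $y\mapsto e^{\langle y,\xi\rangle-|y|^2/2}$ at $y=0$. Differentiating the Gaussian kernel gives
$$\nabla^ju(x)=(e^{2\delta}-1)^{-j/2}\;\mathbb E\bigl[G(\xi)\,\mathrm{He}_j(\xi)\bigr],\qquad G(\xi)=\tilde g\bigl(e^{-\delta}x+\sqrt{1-e^{-2\delta}}\,\xi\bigr).$$

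Let $M$ be a tensor with $|M|=1$. The polynomial $\langle M,\mathrm{He}_j\rangle$ has $L^2$ norm at most $\sqrt{j!}$. By (G1), its $L^{2k}$ norm is at most $(2k)^{j/2}\sqrt{j!}$. Since $0\le G\le1$ and $\mathbb EG=u(x)$,
$$\|G\|_{2k/(2k-1)}\le u(x)^{1-1/(2k)}\le e\,u(x).$$
Hölder's inequality and $e^{2\delta}-1\ge2\delta$ now give, for all $j\ge1$,
$$|\nabla^ju(x)|\le u(x)\,j!\,B^j,\qquad B=e\sqrt{k/\delta}.$$

*Step 2: derivatives of $h$.* The Taylor series of $u(x+y)/u(x)$ is $1+\sum_{j\ge1}\langle U_j,y^{\otimes j}\rangle$, with $|U_j|\le B^j$. Substitute it into the binomial series for the square root. This shows that $\nabla^jh/(j!\,h)$ is the symmetrization of
$$\sum_{r\ge1}\binom{1/2}{r}\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}U_{j_1}\otimes\cdots\otimes U_{j_r}.$$
There are $2^{j-1}$ terms, each of norm at most $B^j$, and symmetrization does not increase the norm. Since $h\le1$, we obtain $|\nabla^jh|\le j!\,(2B)^j$ everywhere.

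*Step 3: $h$ is nearly a smoothed bounded function.* Put $\tau=e^{-19}\delta/k^3$ and $R=(I-T_\tau)^kh$. We have
$$(1-e^{-\tau j})^{2k}\le(\tau j)^k,\qquad j^k\le(2k)^k+2^k\,j(j-1)\cdots(j-k+1).$$
By (G2) and Step 2,
$$\|R\|_2^2\le(2\tau k)^k+(2\tau)^k(k!)^2(2B)^{2k}\le2\,(8\tau k^2B^2)^k .$$
Also $\|R\|_\infty\le2^k$. Therefore
$$\|R\|_4^4\le2\,(32\tau k^2B^2)^k=2\,(32e^{-17})^k\le e^{-12k}.$$
Moreover $h-R=T_\tau w$, where $w=\sum_{i=0}^{k-1}(I-T_\tau)^ih$ satisfies $\|w\|_\infty\le2^k$.

*Step 4: conclusion.* Apply Lemma 1 to $w$ with $d=\lceil80k/\tau^2\rceil=O(k^7/\delta^2)$. The resulting polynomial satisfies
$$\|h-H\|_4\le e^{-3k}+2^ke^{-4k}\le2e^{-3k}.$$
Hence $\|u-H^2\|_2\le\|h-H\|_4\|h+H\|_4\le6e^{-3k}$. Finally, $e^{-2k}+6e^{-3k}\le e^{-k}$ for $k\ge2$. $\square$

### 3.2 An almost positive coupling

Fix $0<\delta\le1$ and $0<\eta\le1/2$, and set
$$K=5\eta^{-4/\delta},\qquad k=\bigl\lceil120\,\delta^{-2}\log(1/\eta)\bigr\rceil,\qquad D=\lfloor\kappa/2\rfloor .$$
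Throughout this subsection we assume
$$D\ge2C_0k^7/\delta^2.\tag{4}$$
For $b\in\{0,1\}$, let $\Omega_b$ be the support of $\mu_b$ and let $\mathbb E_b$ denote expectation under $\mu_b$. For a function $p$ on $\Omega_b$, write $\|p\|^2=\mathbb E_b|p|^2$.

**The Gaussian lift.** Draw $\omega\sim\mu_b$ and regard it as a string of $m=sN$ signs. Multiply each sign by the absolute value of its own independent standard Gaussian, and call the result $X_b\in\mathbb R^m$. The coordinates belonging to any $\kappa$ symbols are independent standard Gaussians. In particular, every polynomial of degree at most $\kappa$ has the same expectation at $X_b$ as under $\nu$.

Let $(\psi_\alpha)$ be the orthonormal Hermite basis. For $p:\Omega_b\to\mathbb R$ define
$$\Pi_bp=\sum_{\deg\psi_\alpha\le D}\mathbb E\bigl[p(\omega)\psi_\alpha(X_b)\bigr]\psi_\alpha,\qquad A_bp=T_\delta\Pi_bp .$$
The random variables $\psi_\alpha(X_b)$ in this sum are orthonormal, so Bessel's inequality gives $\|\Pi_bp\|_2\le\|p\|$. Also $\Pi_b1=1$, and
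$$\langle\Pi_bp,Q\rangle_\nu=\mathbb E\bigl[p(\omega)Q(X_b)\bigr]\qquad\text{whenever }\deg Q\le D.\tag{5}$$

The signed coupling is the bilinear form
$$\Lambda(p,p')=\langle A_0p,A_1p'\rangle_\nu,\qquad p:\Omega_0\to\mathbb R,\quad p':\Omega_1\to\mathbb R .$$

**Lemma 3 (Properties of the coupling).**

*(a) $|\Lambda(p,p')|\le\|p\|\,\|p'\|$, $\ \Lambda(p,1)=\mathbb E_0p$ and $\Lambda(1,p')=\mathbb E_1p'$.*

*(b) If $p,p'\ge0$, then $\Lambda(p,p')\ge-\eta^3K^{-4}\|p\|\,\|p'\|$.*

*(c) If $p$ or $p'$ is supported on a set of probability at most $K^{-2}$, then $|\Lambda(p,p')|\le\eta\|p\|\,\|p'\|$.*

**Proof.** Part (a) holds because $A_b$ is a contraction, $A_b1=1$ and $\int A_bp\,d\nu=\mathbb E_bp$.

For the other parts we need two estimates. First let $p\ge0$, and apply Lemma 2 to the indicator $g$ of $\{A_bp<0\}$. By (4), $\deg H^2\le D$. Using (5) and the self-adjointness of $T_\delta$,
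$$\langle g,A_bp\rangle_\nu=\langle T_\delta g-H^2,\Pi_bp\rangle_\nu+\mathbb E\bigl[p(\omega)H(X_b)^2\bigr]\ge-e^{-k}\|p\| .$$
In other words,
$$\|(A_bp)_-\|_1\le e^{-k}\|p\|\qquad(p\ge0).\tag{6}$$

Second, (G1) gives $\|A_bp\|_{2+\delta}\le\|p\|$ for every $p$. Hölder's inequality gives $\|v\|_2\le\|v\|_1^\theta\|v\|_{2+\delta}^{1-\theta}$ with $\theta=\delta/(2+2\delta)\ge\delta/4$. Thus, for $\alpha\le1$,
$$|v|\le|A_bp|\ \text{ and }\ \|v\|_1\le\alpha\|p\|\quad\Longrightarrow\quad\|v\|_2\le\alpha^{\delta/4}\|p\|.\tag{7}$$

To prove (b), combine (6) and (7). The negative parts of $A_0p$ and $A_1p'$ have $L^2$ norms at most $e^{-k\delta/4}\|p\|$ and $e^{-k\delta/4}\|p'\|$. Hence $\Lambda(p,p')\ge-2e^{-k\delta/4}\|p\|\|p'\|$. Since $\eta^{11}\le1/1250$,
$$2e^{-k\delta/4}\le2\eta^{30/\delta}\le\eta^{3+16/\delta}/625=\eta^3K^{-4}.$$

To prove (c), suppose by symmetry that $p$ has small support. Then $\mathbb E_0|p|\le\|p\|/K$. Apply (6) to $p_+$ and $p_-$, and use $e^{-k}\le1/K$:
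$$\|A_0p\|_1\le\mathbb E_0|p|+4e^{-k}\|p\|\le(5/K)\|p\| .$$
By (7), $\|A_0p\|_2\le(5/K)^{\delta/4}\|p\|=\eta\|p\|$. $\square$

**Apparent distance.** Let $\Omega$ be the disjoint union of $\Omega_0$ and $\Omega_1$. Since these sets are finite, $\Lambda$ extends to a linear functional $\tilde\Lambda$ on functions of $(\omega,\omega')\in\Omega_0\times\Omega_1$, with $\tilde\Lambda[p(\omega)p'(\omega')]=\Lambda(p,p')$.

For vector-valued $h,h'$ on $\Omega$, put $\|h\|^2=\mathbb E_0|h|^2+\mathbb E_1|h|^2$ and $\Lambda(h,h')=\sum_i\Lambda(h_i|_{\Omega_0},h'_i|_{\Omega_1})$. Define
$$\mathcal E(h)=\tilde\Lambda\bigl[\,|h(\omega)-h(\omega')|^2\bigr]=\|h\|^2-2\Lambda(h,h),\qquad V(h)=\min_a\|h-a\|^2,$$
where the minimum is over constant vectors. Both quantities are additive over coordinates. They have the following properties.

- **(E1)** $\mathcal E$ is a quadratic form with $0\le\mathcal E(h)\le2\|h\|^2$, by Lemma 3(a). It is unchanged by adding a constant to $h$.
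- **(E2)** If $\|M\|_{\rm op}\le1$, then $\mathcal E(Mh)\le\mathcal E(h)$. Indeed, the Gram matrix $\Gamma$ of the coordinates of $h$ under $\mathcal E$ is positive semidefinite, so $\operatorname{tr}(M\Gamma M^{\top})\le\operatorname{tr}\Gamma$.
- **(E3)** For scalar $h$, $\mathcal E(h)\ge(\mathbb E_0h-\mathbb E_1h)^2$. Indeed, by Lemma 3(a) the difference equals $\mathcal E(\bar h)$, where $\bar h$ is $h$ centred separately on each $\Omega_b$.
- **(E4)** Composing $h$ with a 1-Lipschitz map does not increase $V(h)$. This is because $V(h)=\mathbb E|h(\omega)-h(\omega')|^2$ for independent $\omega,\omega'$ drawn from $(\mu_0+\mu_1)/2$.

The next lemma is the only place where the size of the activation blocks matters.

**Lemma 4 (Activations almost contract).** *For every $u:\Omega\to\mathbb R^2$ and every 1-Lipschitz $\sigma:\mathbb R^2\to\mathbb R^2$,*
$$\mathcal E(\sigma\circ u)\le\mathcal E(u)+60\,\eta\,V(u).$$

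**Proof.** The case $V(u)=0$ is trivial. Otherwise, translate and rescale the domain and range of $\sigma$ so that $\|u\|^2=V(u)=1$ and $\sigma(0)=0$. Then $|\sigma(z)|\le|z|$.

*Removing large values.* The set $Z=\{|u|>K\}$ has probability at most $K^{-2}$ under each $\mu_b$. For any $h$, write $h''=h\mathbf 1_Z$ and $h'=h-h''$. Then
$$\mathcal E(h)=\mathcal E(h')+\|h''\|^2-2\Lambda(h'',h)-2\Lambda(h',h'').$$
By Lemma 3(c) and Cauchy–Schwarz, the last two terms have total absolute value at most $2\eta\|h\|^2$. We have $(\sigma\circ u)'=\sigma\circ u'$ and $\|(\sigma\circ u)''\|\le\|u''\|$. Therefore
$$\mathcal E(\sigma\circ u)-\mathcal E(u)\le\mathcal E(\sigma\circ u')-\mathcal E(u')+4\eta .$$

*Rounding.* Round each coordinate of $u'$ towards zero to a multiple of $\eta$, obtaining $v$. Then $\|v\|\le1$ and $\|v-u'\|\le2\eta$. By (E1), any two functions $g,h$ satisfy
$$|\mathcal E(g)-\mathcal E(h)|\le2\|g-h\|\,(\|g\|+\|h\|).$$
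So replacing $u'$ by $v$ changes each of $\mathcal E(u')$ and $\mathcal E(\sigma\circ u')$ by at most $8\eta$.

*Using positivity.* The function $v$ takes values $z_1,\dots,z_J$ in the disc of radius $K$, where $J\le9K^2/\eta^2$. Let $p_i$ and $p'_i$ be the indicators of $\{v=z_i\}$ in $\Omega_0$ and $\Omega_1$. Then
$$\mathcal E(v)-\mathcal E(\sigma\circ v)=\sum_{i,j}\bigl(|z_i-z_j|^2-|\sigma(z_i)-\sigma(z_j)|^2\bigr)\,\Lambda(p_i,p'_j).$$
The coefficients lie in $[0,4K^2]$. Both $\sum_i\|p_i\|$ and $\sum_j\|p'_j\|$ are at most $\sqrt J$. By Lemma 3(b), the sum is at least $-4K^2\eta^3K^{-4}J\ge-36\eta$.

The total error is at most $(4+16+36)\eta$. $\square$

### 3.3 Proof of the bounded-independence theorem

Choose
$$\delta=\bigl(\gamma^2/(8s)\bigr)^2,\qquad\eta=\gamma^2/(240L).$$
Then $k^7/\delta^2=O\bigl((s/\gamma^2)^{32}\log^7(2L/\gamma)\bigr)$, so (3) implies (4) if $C$ is large enough.

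*The input.* Fix a position $t$. Let $w(\omega)=\phi(\omega_t)$, and define $\tilde w(\xi)=w(\operatorname{sign}\xi)$ on $\mathbb R^m$. If $\deg\psi_\alpha\le D$, then $\tilde w\psi_\alpha$ involves at most $D+1\le\kappa$ symbols. Hence both $\Pi_0w$ and $\Pi_1w$ equal $\sum_{j\le D}\tilde w_j$. It follows that
$$\mathcal E(w)=2\|\tilde w\|_2^2-2\sum_{j\le D}e^{-2\delta j}\|\tilde w_j\|_2^2\le\mathbb E|\tilde w(\xi)-\tilde w(\xi')|^2+2e^{-2\delta D},$$
where $\xi,\xi'$ are standard Gaussian vectors with correlation $e^{-2\delta}$.

By (G3) and a union bound over the $s$ signs, the first term is at most $3s\sqrt\delta$. The second is at most $\sqrt\delta$, because $D\ge\delta^{-2}$. Averaging over $t$ gives
$$\mathcal E(x)\le4s\sqrt\delta=\gamma^2/2.\tag{8}$$

*The layers.* Affine layers do not increase $\mathcal E$, by (E1) and (E2). Let $u$ be the full pre-activation vector of a hidden layer. By (E4), $V(u)\le V(x)\le2$. Apply Lemma 4 to each block, padding blocks of size one with a zero coordinate, and sum. The activation layer increases $\mathcal E$ by at most $60\eta V(u)\le120\eta$, regardless of its width.

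By (E3),
$$(\mathbb E_0f-\mathbb E_1f)^2\le\mathcal E(f\circ x)\le\gamma^2/2+120\eta L=\gamma^2 .$$
This proves Theorem 1. $\square$

### 3.4 Separations and comparison

Let $q=2^s$ and $n=q^2$. For $b\in\{0,1\}$, consider the polynomials
$$P(t)=b\,t^{q/2}+R(t)\in\mathbb F_q[t],\qquad\deg R<q/2 .$$
Give $P$ the label $y=(-1)^b$ and encode it as
$$x_P=q^{-1/2}\bigl(e_{P(t)}\bigr)_{t\in\mathbb F_q}\in\mathbb R^n,$$
where $(e_a)_{a\in\mathbb F_q}$ is the standard basis of $\mathbb R^q$. Let $\mathcal X$ be the set of these $2q^{q/2}$ unit vectors. Distinct polynomials agree at no more than $q/2$ points, so distinct elements of $\mathcal X$ have inner product at most $1/2$.

We use one fact from coding theory. A polynomial of degree at most $q/2$ can be recovered in time $q^{O(1)}$ from its table of values if fewer than $q/4$ entries are wrong [21].

**Theorem 2 (Lipschitz margin versus normalized margin).** *Let $c=1/300$. For all sufficiently large $q=2^s$, the following hold.*

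*(i) Some modReLU network with $n^{O(1)}$ parameters has an output $F$ that is 1-Lipschitz on the unit ball of $\mathbb R^n$ and satisfies $yF=1/100$ on $\mathcal X$.*

*(ii) Every normalized network $f$ of depth at most $\exp(n^c)$ and arbitrary widths satisfies $yf\ge n^{-c}$ on at most a fraction $1/2+n^{-c}$ of $\mathcal X$. In particular, this bounds the normalized margin of every modReLU network of that depth with nonpositive activation biases.*

*(iii) Some modReLU network of width $n+1$ and depth at most $\exp(\sqrt n\log n)$ has $S=1$ and margin $1/8$ on $\mathcal X$.*

**Proof of (i).** On the real unit ball, define
$$F^\pm(x)=\max_{z\in\mathcal X,\ y(z)=\pm1}\bigl(\langle x,z\rangle-0.99\bigr)_+,\qquad F=F^+-F^- .$$
Each $F^\pm$ is 1-Lipschitz. If $\langle x,z\rangle>0.99$, then $|x-z|^2<0.02$. Points of $\mathcal X$ are at distance at least one, so $F^+$ and $F^-$ are never both positive. A segment from $\{F^+>0\}$ to $\{F^->0\}$ therefore meets a common zero of the two functions. It follows that $F$ is 1-Lipschitz. Clearly $yF=1/100$ on $\mathcal X$.

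We now compute $F$ exactly with polynomially many ReLU units. Recall that ReLU units compute minima, maxima and absolute values.

Put $v=\sqrt q\,x$. Divide $[1/3,2/3]$ into $n+1$ intervals of equal length $4\rho$, with midpoints $\theta_j$. Compute
$$g_j=\min\Bigl\{1,\bigl(\rho^{-1}\min_i|v_i-\theta_j|-1\bigr)_+\Bigr\},\qquad B_{ij}=\min\bigl\{1,\rho^{-1}(v_i-\theta_j)_+\bigr\}.$$
If $g_j>0$, then every $B_{ij}$ is exactly the bit $\mathbf 1[v_i>\theta_j]$. Some interval has no $v_i$ in its interior, and for that interval $g_j=1$.

For each $j$, feed $(B_{ij})_i$ to a polynomial-size Boolean circuit. The circuit reads one symbol from each block of $q$ bits, decodes the resulting word, and returns the pattern and label of a point $z_j\in\mathcal X$. It uses a default symbol on a malformed block and a default point if decoding does not produce a member of $\mathcal X$. Implement AND by the minimum and NOT by $t\mapsto1-t$. All wires then stay in $[0,1]$, and they are exact when $g_j>0$.

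For a bit $a$ and $|t|\le1$, we have $at=(t+a-1)_+-(-t+a-1)_+$. So the network can also compute $\langle x,z_j\rangle$ exactly when $g_j>0$. We claim that
$$F^\pm(x)=\max_j\ \min\bigl\{g_j,\ \mathbf 1[y(z_j)=\pm1],\ (\langle x,z_j\rangle-0.99)_+\bigr\},\tag{9}$$
where the last two entries denote the nonnegative values that the network computes.

Terms with $g_j=0$ vanish. Every other term is at most $F^\pm(x)$, since $z_j\in\mathcal X$. Conversely, suppose $F^\pm(x)>0$ is attained at $z$, and choose $j$ with $g_j=1$. A block can be misread only if one of its coordinates differs from the corresponding entry of $\sqrt q\,z$ by at least $1/3$. Since $|v-\sqrt q\,z|^2<0.02q$, at most $0.18q<q/4$ blocks are misread. Thus $z_j=z$, which proves (9).

The identity $t=t_+-t_-$ converts this circuit into a layered network at polynomial cost. Its pre-activations are bounded on the ball, so (1) converts it into a modReLU network.

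**Proof of (ii).** Identify $\mathbb F_q$ with $\{\pm1\}^s$. For each $b$, a uniformly random $R$ makes $(P(t))_t$ a $(q/2)$-wise uniform word, by polynomial interpolation.

Put $r=n^{-c}$, and let $\bar f$ be $f$ clipped to $[-r,r]$. This is a normalized network with one more layer. Apply Theorem 1 with $\gamma=r^2$. The right side of (3) is $O(s^{32}n^{135c})=o(\sqrt n)$, so the hypothesis holds for large $q$. Hence the average of $y\bar f$ over $\mathcal X$ is at most $r^2/2$.

If $yf\ge r$ on a fraction $a$ of $\mathcal X$, this average is at least $r(2a-1)$. Therefore $a\le1/2+r/4$.

**Proof of (iii).** Start from the state $(x,0)\in\mathbb R^n\times\mathbb R$. For each $z\in\mathcal X$ in turn, project the state $(w,a)$ onto the halfspace
$$\langle w,z\rangle-y(z)\,a\le3/4 .$$
Output the last coordinate.

On input $x\in\mathcal X$, nothing changes before the step $z=x$. That step produces $(7x/8,\ y(x)/8)$. At all later steps the left side is at most $7/16+1/8<3/4$, so the output is $y(x)/8$.

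Each projection consists of an orthogonal change of coordinates, one shifted ReLU, $n$ identity units and the inverse change of coordinates. By (1), it takes one modReLU layer after adjacent affine maps are merged. Every weight matrix has spectral norm one, and the depth is $2q^{q/2}+1$. $\square$

The obstruction also appears on small data sets. A class *shatters a set with margin $\gamma$* if every labelling $y$ of the set has some $f$ in the class with $yf\ge\gamma$.

**Corollary 1 (Well-separated sets that cannot be shattered).** *For every $L\ge1$ and $0<\gamma\le1$ there is $\kappa=O(\gamma^{-64}\log^7(2L/\gamma))$ with the following property. For every power of two $n>\kappa^2$, there is a set of at most $2n^\kappa$ unit vectors in $\mathbb R^n$, with pairwise inner products at most $\kappa/\sqrt n$, that normalized networks of depth $L$ and arbitrary widths do not shatter with margin $\gamma$.*

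**Proof.** Take the least odd $\kappa$ satisfying (3) with $s=1$. Consider the vectors
$$n^{-1/2}\bigl((-1)^{\operatorname{Tr}P(t)}\bigr)_{t\in\mathbb F_n},\qquad P=b\,t^\kappa+R,\quad b\in\{0,1\},\quad\deg R<\kappa,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

Since $\operatorname{Tr}(a^2t^{2j})=\operatorname{Tr}(at^j)$, the difference of two such polynomials has the same trace as a polynomial that is constant or has odd degree at most $\kappa$. In the first case, the two vectors are equal or opposite. In the second, the Weil–Carlitz–Uchiyama bound [21] shows that their inner product has absolute value at most $(\kappa-1)/\sqrt n$.

Different values of $b$ always give the second case, so $y=(-1)^b$ is a well-defined labelling. For each $b$, a uniform $R$ gives $\kappa$-wise uniform signs. Realizing $y$ with margin $\gamma$ would separate the two means by $2\gamma$, contrary to Theorem 1. $\square$

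For fixed $\kappa$ and $n\to\infty$, the class of all 1-Lipschitz functions shatters the same set with margin $1/\sqrt2-o(1)$, by Lipschitz extension.

**Semidefinite certificates.** A sharper substitute for $S$ is the semidefinite bound of Fazlyab et al. [13], with one multiplier per unit. Consider a ReLU network with $U\ge1$ units, arbitrary weights and arbitrary skip connections. Write $u_a$ for the pre-activations and $z_a=(u_a)_+$ for the outputs of the units. Let $\Delta$ denote the difference between the values at two inputs. Both $\Delta u_a$ and $\Delta f$ are linear in $(\Delta x,\Delta z)$.

We call the network *SDP-certified* if there are $\lambda_a\ge0$ such that
$$|\Delta x|^2-(\Delta f)^2-\sum_a\lambda_a\,\Delta z_a\,(\Delta u_a-\Delta z_a)$$
is a positive semidefinite quadratic form in the free variables $(\Delta x,\Delta z)$. This condition implies that $f$ is 1-Lipschitz.

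**Proposition 1 (Lower bound for semidefinite certificates).** *Theorem 1 holds for SDP-certified ReLU networks with $U$ units, with $U$ in place of $L$ in (3). In particular, for large $q$ and $U\le\exp(n^c)$, the average margin of such a network on $\mathcal X$ is at most $n^{-2c}$.*

**Proof.** Choose $\delta$ and $\eta$ as in Section 3.3, with $L=U$. Expanding the certificate gives, for some matrix $M$,
$$|x-x'|^2=(\Delta f)^2+|M(\Delta x,\Delta z)|^2+\sum_a\lambda_a\bigl[u_a(x)_+\,u_a(x')_-+u_a(x)_-\,u_a(x')_+\bigr].$$
Every term on the right is nonnegative, and hence is at most $4$ on $\Omega_0\times\Omega_1$. So each of the $2U$ terms in the last sum has the form $p(\omega)p'(\omega')$, with $p,p'\ge0$ and $\|p\|\|p'\|\le4$.

Apply $\tilde\Lambda$ to both sides. By (E1), the term containing $M$ contributes a nonnegative amount. Lemma 3(b) and (8) give
$$\mathcal E(f\circ x)\le\mathcal E(x)+8U\eta\le\gamma^2 .$$
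Now use (E3). The statement about $\mathcal X$ follows with $\gamma=n^{-2c}$, as in the proof of Theorem 2(ii). $\square$

## 4 Discussion and related work

**What the two capacity theories see.** The network in Theorem 2(i) belongs to a class of polynomial VC-dimension, by [1]. The ratio of its Lipschitz constant to its margin is bounded. Spectral analysis replaces that ratio by $S$ divided by the margin. On $\mathcal X$, the latter is at least $n^c$ for every correctly classifying modReLU network of depth at most $\exp(n^c)$. Retraining, imposing unitary weights or adding width cannot remove this loss.

**The role of the activation.** A single unrestricted 1-Lipschitz activation on $\mathbb R^n$ would solve the task, so Theorem 1 must use the small size of the blocks. Daniely and Granot [8] found a different separation between elementwise and general Lipschitz activations, concerning the sample complexity of two-layer networks; see also [22].

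**Origins of the techniques.** Bounded independence is known to fool halfspaces [11], bounded-depth Boolean circuits [5] and low-degree polynomial threshold functions [18]. The ingredients of our proof have the following antecedents.

- Testing a certificate against a signed functional, and approximating its factors by juntas or low-degree squares, comes from lower bounds for linear and semidefinite relaxations [6, 20].
- Hrubeš [15] relates circuit size to nonnegative factorizations of Hamming distance matrices.
- Step 1 of Lemma 2 is the usual proof of the level-$j$ inequality. Bounds on derivatives relative to function values are also central in [19].
- Lemma 4 is an approximate version of the Beurling–Deny contraction property of Dirichlet forms [14].
- Error-correcting codes were used to construct robust classification tasks in [9].

The new ingredients are the dimension-free approximation by a square with exponentially small error, the signed coupling derived from it, and the contraction estimate whose error is proportional to the variance of each unit.

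**Outlook.** The exponents in (3) are not optimized. The least depth for constant normalized margin on $\mathcal X$ lies between $\exp(n^{1/300})$ and $\exp(\sqrt n\log n)$. It would be interesting to know whether the error in Theorem 1 can be reduced to $\operatorname{polylog}(2L)/\sqrt\kappa$ for binary symbols.

**Limitations.** The lower bounds concern specially structured data and Lipschitz activations, so they do not cover modReLU with positive bias. The loss of normalized margin is polynomial in $n$, and we do not claim a superpolynomial gap between the numerical values of the two generalization bounds. The Lipschitz property in Theorem 2(i) is proved on the real unit ball. The gap between the upper and lower VC-dimension bounds in [1] is not addressed here.

**Reproducibility Statement.** All proofs are given above, apart from the stated standard facts from Gaussian analysis and coding theory. No computation or data is used.

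**Broader Impact Statement.** The results limit two methods of certifying robustness. They do not imply that a network lacking such a certificate is fragile, as Theorem 2(i) shows.
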